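# The price of weak dependence for inference in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine minimax rates in functional linear regression for $m$-approximable time series whose errors are uncorrelated with the current predictor. Sample means and covariances of such series converge as for independent data, but the slope function cannot be estimated at the classical rates. If the approximation coefficients decay polynomially, estimation and prediction are slower by an explicit power of the sample size. For the squared $L^2$-norm of the slope, and for tests of relevant hypotheses, the parametric rate is unattainable at every finite order of smoothness. The optimal rates are reached by reproducing kernel Hilbert space estimators, with a separate regularization parameter for each frequency band in the case of the squared norm. We also show that a self-normalized statistic remains pivotal for smooth slopes, and we construct confidence intervals whose length adapts to the unknown dependence and degree of ill-posedness.

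## 1 Introduction

Many functional data sets consist of curves observed on consecutive days or years; see Ramsay and Silverman (2005) and Horváth and Kokoszka (2012). The basic tool for relating such curves to a response is the functional linear regression model

$$Y_i=\int_0^1X_i(s)\,\beta_0(s)\,ds+\varepsilon_i,\qquad i\in\mathbb Z, \tag{1.1}$$

where $\{(X_i,\varepsilon_i)\}_{i\in\mathbb Z}$ is strictly stationary and $\mathrm E(\varepsilon_iX_i)=0$.

For independent data the attainable accuracy is well understood. Optimal rates for the slope and for prediction were found by Hall and Horowitz (2007) and Cardot and Johannes (2010), among others, and for linear functionals by Cai and Hall (2006). Yuan and Cai (2010) and Cai and Yuan (2012) proved the optimality of the reproducing kernel Hilbert space (RKHS) estimator.

For time series, the standard notion of weak dependence is the $m$-approximability of Hörmann and Kokoszka (2010). Under this condition Hörmann and Kidziński (2015) proved that $\beta_0$ can be estimated consistently, and left the question of optimality open. Finer results rest on other assumptions. Kutta et al. (2022) use $\phi$-mixing and Kumar et al. (2024) use $\alpha$-mixing. Dette and Tang (2022) use $m$-approximability, but take the whole error sequence to be independent of the whole predictor sequence. This excludes, for instance, any feedback from the response to later curves. Both Kutta et al. (2022) and Dette and Tang (2022) study the relevant hypotheses

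$$H_0:\ d_0\le\Delta\quad\text{versus}\quad H_1:\ d_0>\Delta,\qquad d_0=\int_0^1|\beta_0(s)|^2\,ds, \tag{1.2}$$

and remove nuisance parameters by self-normalization (Shao, 2010; Dette et al., 2020).

In this paper we ask how accurate inference on $\beta_0$ can be under $m$-approximability alone. Suppose that the slope has Sobolev smoothness $m$, that the predictor has degree of ill-posedness $a$, and that the approximation coefficients are $O(\ell^{-\gamma})$ for some $\gamma>1$. With $D=m+a$ and $\kappa=(a-1/2)/\gamma$, we prove that the minimax rates are as follows.

| Problem | Independent data | $m$-approximable data |
|---|---|---|
| Prediction error | $n^{-\frac{2D}{2D+1}}$ | $n^{-\frac{2D}{2D+1+\kappa}}$ |
| Squared $L^2$-error for $\beta_0$ | $n^{-\frac{2m}{2D+1}}$ | $n^{-\frac{2m}{2D+1+\kappa}}$ |
| First Fourier coefficient of $\beta_0$ | $n^{-\frac12}$ | $n^{-\frac{D}{2D+a/\gamma}}$ |
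| $d_0$, and separation in (1.2) | $n^{-\frac12}+n^{-\frac{2m}{2D+1/2}}$ | $n^{-\frac{D}{2D+a/\gamma}}+n^{-\frac{2m}{2D+1/2+\kappa}}$ |

Thus short-range dependence changes every exponent, and no amount of smoothness permits root-$n$ inference on $d_0$. The reason is that $m$-approximability is measured in the $L^2$-norm. It allows components of small variance to have a long memory, and regression magnifies exactly these components.

Section 2 contains the minimax theory. Since the rate is now itself a nuisance parameter, Section 3 develops inference that does not require it to be known. Proofs and auxiliary lemmas are given in the supplementary material.

To our knowledge, no lower bound reflecting the dependence was available in this setting. The closest result that we know concerns finite-dimensional least squares with Markovian data. There Nagaraj et al. (2020) showed that a factor of the mixing time is unavoidable for general noise, but not for independent noise. In our problem one fixed sequence of approximation coefficients allows a different mixing time at each frequency, so that exponents change and not only constants. The rate for $d_0$ in the middle column is the familiar one for quadratic functionals in inverse problems (Butucea and Meziani, 2011).

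## 2 Scalar-on-function linear regression

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$, and $[Z]_p=(\mathrm E|Z|^p)^{1/p}$ for a real random variable $Z$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters of the model class. Stochastic orders are uniform over this class.

A sequence $r_n$ is called the *minimax rate* if two conditions hold. First, some estimator has loss $O_p(r_n)$. Second, for some $c>0$ and all large $n$, every estimator has loss at least $cr_n$ with probability at least $1/4$ under some member of the class.

### 2.1 The reproducing kernel Hilbert space approach

Fix an orthonormal basis $\{e_j\}_{j\ge1}$, write $f_j=\langle f,e_j\rangle$, and put $\|f\|_s^2=\sum_jj^{2s}f_j^2$. For $m\ge1$ let

$$\mathcal H=\{f:\|f\|_m<\infty\},\qquad J(f,g)=\sum_jj^{2m}f_jg_j .$$

If $m$ is an integer and the $e_j$ are the eigenfunctions of $(-1)^md^{2m}/ds^{2m}$ with natural boundary conditions, then $\mathcal H$ is the usual Sobolev space and we may take $e_1\equiv1$. The RKHS estimator from a block $I$ of $N$ consecutive observations is

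$$\hat\beta_\lambda=\underset{\beta\in\mathcal H}{\arg\min}\Big\{\frac1N\sum_{i\in I}\big(Y_i-\langle X_i,\beta\rangle\big)^2+\lambda J(\beta,\beta)\Big\}.$$

Fix constants $a>1/2$, $\gamma>1/2$, $p\ge4$, $R>0$ and $c_0\ge2\sqrt p$.

**Assumption 1.** We have $\mathrm EX_0=0$, $\mathrm E(\varepsilon_0X_0)=0$, $[\varepsilon_0]_p\le c_0$ and $\|\beta_0\|_m\le R$. For all $f\in L^2([0,1])$,

$$c_0^{-1}\|f\|_{-a}\le[\langle X_0,f\rangle]_2\le[\langle X_0,f\rangle]_p\le c_0\|f\|_{-a}. \tag{2.1}$$

**Assumption 2.** The pair $(X_i,\varepsilon_i)$ is a fixed measurable function of $(\xi_i,\xi_{i-1},\ldots)$, where the $\xi_i$ are i.i.d. Let $(X_{i,\ell},\varepsilon_{i,\ell})$ be obtained by replacing $\xi_{i-\ell},\xi_{i-\ell-1},\ldots$ with independent copies. Then

$$\big[\|X_0-X_{0,\ell}\|\big]_p+[\varepsilon_0-\varepsilon_{0,\ell}]_p\le c_0\,\ell^{-\gamma},\qquad\ell\ge1. \tag{2.2}$$

Let $\mathcal P_\gamma$ be the class of models (1.1) satisfying both assumptions. Put $S_N(f)=\sum_{i=1}^N\varepsilon_i\langle X_i,f\rangle$. For a fixed $c_1\ge c_0^4$, let $\mathcal P_\gamma^\circ$ be the subclass on which

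$$\operatorname{var}S_N(f)\le c_1N\|f\|_{-a}^2\qquad\text{for all }N\text{ and }f. \tag{2.3}$$

We treat both classes at once. Throughout the paper,

$$(\mathcal P,\theta)=(\mathcal P_\gamma,\,1/\gamma)\ \text{ or }\ (\mathcal P_\gamma^\circ,\,0),\qquad D=m+a,\qquad\kappa=(a-\tfrac12)\,\theta .$$

**Remark 2.1.** Condition (2.1) combines a link condition (compare Cardot and Johannes, 2010) with the usual equivalence of moments. As is typical of the RKHS approach, the $e_j$ need not be eigenfunctions of the covariance operator. The customary summability of the coefficients in (2.2) corresponds to $\gamma>1$.

Condition (2.3) holds for independent data, and whenever the $\varepsilon_iX_i$ are martingale differences. For suitable $c_1$ it holds under $\phi$-mixing with $\sum_\ell\phi(\ell)^{1/2}<\infty$. It also holds if $\gamma>1$ and the errors are centred and independent of the predictor sequence, because $|\mathrm E\varepsilon_0\varepsilon_\ell|\le c_0^2\ell^{-\gamma}$.

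### 2.2 Estimation and prediction

Let $V(f,g)=\mathrm E\{\langle X_0,f\rangle\langle X_0,g\rangle\}$. Then $V(\hat\beta-\beta_0,\hat\beta-\beta_0)$ is the excess prediction error at an independent curve. The following theorem is proved in Section A.2.

**Theorem 2.1.** *Over $\mathcal P$, the minimax rates for the losses $V(\hat\beta-\beta_0,\hat\beta-\beta_0)$ and $\|\hat\beta-\beta_0\|^2$ are*

$$n^{-2D/(2D+1+\kappa)}\qquad\text{and}\qquad n^{-2m/(2D+1+\kappa)},$$

*respectively. Both are attained by the full-sample estimator $\hat\beta_\lambda$ with $\lambda=n^{-2D/(2D+1+\kappa)}$.*

As $\gamma\to\infty$ we recover the exponents for independent data. As $\gamma\downarrow1/2$, the estimation rate over $\mathcal P_\gamma$ approaches $n^{-m/(m+2a)}$. This is the rate for solving the normal equation under a deterministic perturbation of size $n^{-1/2}$ (Engl et al., 1996). Moreover, if $\gamma<m+1/2$, the prediction exponent decreases in $a$. Smoother curves then make prediction harder, whereas for independent data they make it easier.

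**Remark 2.2.** The time series behind all our lower bounds are otherwise well behaved. They are bounded and finitely dependent, their covariance operator may be disclosed, and $\mathrm E(\varepsilon_i\mid X_i)=0$. The responses are i.i.d., and both $\{X_i\}$ and $\{\varepsilon_i\}$ are martingale difference sequences. Their dependent part is a product model in the sense of Example 2.2 in Hörmann and Kokoszka (2010).

**Remark 2.3.** No decay of the coefficients restores the classical rates. If the right side of (2.2) is replaced by any strictly positive sequence, then no estimator attains the rates of Theorem 2.1 with $\kappa=0$. For a geometric sequence, the minimax rates are those for $n/\log n$ independent observations. Both statements are proved in Section A.2.

### 2.3 Relevant hypotheses

Define

$$\rho_{1,n}=n^{-D/(2D+a\theta)},\qquad\rho_{2,n}=n^{-2m/(2D+1/2+\kappa)},\qquad\rho_n=\max(\rho_{1,n},\rho_{2,n}).$$

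Our main result is proved in Section A.3.

**Theorem 2.2.** *Let $\gamma>1$. Over $\mathcal P$, the following statements hold.*

*(a) The minimax rate for estimating $\langle\beta_0,e_1\rangle$ in absolute error is $\rho_{1,n}$.*

*(b) The minimax rate for estimating $d_0$ in absolute error is $\rho_n$.*

*(c) Let $0<\Delta<R^2$ and $0<\alpha<1/3$. There are constants $0<c<C$ such that, for large $n$, some test of $d_0\le\Delta$ against $d_0\ge\Delta+C\rho_n$ has both maximal error probabilities at most $\alpha$. Against $d_0\ge\Delta+c\rho_n$, the two maximal error probabilities of every test sum to at least $1-\alpha$. The same holds for testing $d_0\ge\Delta$ against $d_0\le\Delta-C\rho_n$ and $d_0\le\Delta-c\rho_n$, respectively.*

For independent data, a low-frequency coefficient of $\hat\beta_\lambda$ can be undersmoothed at no cost in rate. Here a smaller $\lambda$ admits higher frequencies of the predictor, and with them a longer memory. We therefore give each frequency band the largest regularization parameter that its bias allows.

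Let $k$ be a power of two and $\mathcal J_k=\{1,2,4,\ldots,k\}$. For $j\in\mathcal J_k$, let $Q_j$ be the orthogonal projection onto $\operatorname{span}\{e_l:j\le l<2j\}$, and choose

$$\lambda_j\asymp k^{-4m}j^{2m-2a}w_j^{-2},\qquad w_j=\{1+\log_2\min(j,k/j)\}^2. \tag{2.4}$$

Let $\hat\beta_\lambda$ and $\hat\beta'_\lambda$ be computed from two disjoint blocks of length $N$. The rate in (b) is attained, for a suitable $k$, by

$$T(k)=\sum_{j\in\mathcal J_k}\big\langle Q_j\hat\beta_{\lambda_j},\,Q_j\hat\beta'_{\lambda_j}\big\rangle. \tag{2.5}$$

Using two blocks removes the diagonal terms of the square, a standard device for quadratic functionals (Bickel and Ritov, 1988).

**Remark 2.4.** The parametric rate is lost through the interplay of the dependence with a covariance operator that is not diagonal in the basis $\{e_j\}$. If it is diagonal, (2.5) attains the rate $\max(n^{-1/2},\rho_{2,n})$. In contrast, there is one fixed covariance operator for which $\rho_{1,n}/\log n$ is a lower bound in (a) and (b), even if this operator is known. See the end of Section A.3.

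## 3 Self-normalization

### 3.1 A pivotal statistic

Let $\hat\beta_\lambda(\nu)$ be computed from the first $\lfloor n\nu\rfloor$ observations, and let $\omega$ be a probability measure with finite support in $(0,1)$. Following Dette and Tang (2022), put

$$\hat{\mathbb T}_n=\|\hat\beta_\lambda(1)\|^2,\qquad\hat{\mathbb V}_n=\Big[\int\nu^4\big\{\|\hat\beta_\lambda(\nu)\|^2-\|\hat\beta_\lambda(1)\|^2\big\}^2\,\omega(d\nu)\Big]^{1/2}.$$

For $\gamma>1$ the long-run variance $\sigma^2(f)=\lim_NN^{-1}\operatorname{var}S_N(f)$ exists.

**Assumption 3.** For all $f$, we have $\sigma(f)\ge c_0^{-1}\|f\|_{-a}$.

**Theorem 3.1.** *Let $\gamma>1$, $p>8D/m$, $m>a+1+\kappa$ and $\lambda=1/(n\log n)$. Along every sequence of models in $\mathcal P$ that satisfy Assumption 3 and $\liminf_nd_0>0$,*

$$\frac{\hat{\mathbb T}_n-d_0}{\hat{\mathbb V}_n}\ \overset d\longrightarrow\ \mathbb W=\frac{\mathbb B(1)}{\big\{\int|\nu\mathbb B(\nu)-\nu^2\mathbb B(1)|^2\,\omega(d\nu)\big\}^{1/2}},$$

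*where $\mathbb B$ is a standard Brownian motion.*

The proof is in Section A.4. The time series in our lower bounds satisfy Assumption 3. Hence, over $\mathcal P_\gamma$, the numerator and denominator are not uniformly of order $n^{-1/2}$. Their common order is unknown and cancels in the ratio.

**Remark 3.1.** Theorem 2.4 in the 2022 arXiv version of Dette and Tang states this limit under a condition $\sigma_d^2>0$, which cannot hold as formulated. In their notation, $\sigma_d^2$ is the limit of $\lambda^{(2a+1)/D}$ times a long-run variance. Under their assumptions this variance is at most a multiple of $\sum_k\|\varphi_k\|^2(1+\lambda\rho_k)^{-2}=O(\lambda^{-(2a+1)/(2D)})$, so $\sigma_d^2=0$. Theorem 3.1 needs no limiting variance. It justifies their pivot, for the penalty used here, without independence of errors and predictors.

### 3.2 Confidence intervals of optimal length

Theorem 3.1 needs a smooth slope and does not optimize the length of the resulting interval. The next procedure applies for every $m\ge1$. Its only inputs are $m$ and an integer $M$ with $2\le M\le\log n$. The stopping rule is in the spirit of Lepski (1990).

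Let $N$ be the largest power of two not exceeding $n/(2M+3)$. Form consecutive blocks of length $N$, numbered $0,\ldots,2M+2$.

1. On block $0$, compute the average of $\langle X_i,e_j\rangle^2$, take its maximum with $1/N$, and round up to an integer power of two. Call the result $\hat c_j$.
2. Let $\mathcal K$ consist of $1$ and all powers of two $k$ such that $k^{4m}\le N$ and $j^{2m+1/2}\le N\hat c_j$ for every $j\in\mathcal J_k$.
3. For $k\in\mathcal K$ and $g=1,\ldots,M+1$, compute (2.5) from blocks $2g-1$ and $2g$, with $\lambda_j=k^{-4m}j^{2m}\hat c_jw_j^{-2}$. Call the result $T_g(k)$.
4. Let $\hat v(k)$ be the sample standard deviation of $T_1(k),\ldots,T_M(k)$. Let $\hat k$ be the largest $k\in\mathcal K$ such that $\hat v(l)\le l^{-2m}$ for all $l\in\mathcal K$ with $1<l\le k$.
5. Put $\tilde{\mathbb T}_n=T_{M+1}(\hat k)$ and $\tilde{\mathbb V}_n=\hat k^{-2m}$.

**Theorem 3.2.** *Let $\gamma>1$ and $p>8D/m$. There is a constant $c$, not depending on $M$ or $n$, such that uniformly over $\mathcal P$*

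$$\mathrm P\big(|\tilde{\mathbb T}_n-d_0|>\sqrt M\,\tilde{\mathbb V}_n\big)\le\frac cM+o(1),\qquad\mathrm P\big(\tilde{\mathbb V}_n>cM\rho_n\big)\le\frac cM+o(1).$$

The proof is in Section A.5. If $M\to\infty$ arbitrarily slowly, the interval $\tilde{\mathbb T}_n\pm\sqrt M\,\tilde{\mathbb V}_n$ is conservative, with coverage tending to one uniformly. Its length is $O_p(M^{3/2}\rho_n)$, which by Theorem 2.2 is optimal up to the factor $M^{3/2}$. This holds simultaneously for all admissible $a$, $\gamma$, $R$ and $c_0$. In particular, one interval is valid on all of $\mathcal P_\gamma$ and has, up to this factor, the length for independent data on $\mathcal P^\circ_\gamma$. It yields tests of (1.2) in both directions.

---

# Supplementary material

Section A proves the theorems, using the lemmas of Section B.

As in Dette and Tang (2022), we equip $\mathcal H$ with the inner product $(f,g)_\lambda=V(f,g)+\lambda J(f,g)$, whose norm we denote by $|\cdot|_\lambda$. The operators $\tau_\lambda$ and $W_\lambda$ are defined by

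$$(\tau_\lambda z,f)_\lambda=\langle z,f\rangle,\qquad(W_\lambda g,f)_\lambda=\lambda J(g,f).$$

We always have $\lambda\lesssim1$. For a block $I$ of length $N$ we write

$$K=\lambda^{-1/(2D)},\qquad\Xi_\lambda=\frac1N\sum_{i\in I}\varepsilon_i\,\tau_\lambda X_i,\qquad\bar\kappa=(a-\tfrac12)/\gamma .$$

The *starred version* of a block is obtained by replacing all innovations before the block with independent copies, using fresh copies for each block. It has the law of the original block and is independent of all earlier innovations. Starred versions of disjoint blocks are independent. The $\ell$th observation of a block and its starred version satisfy (2.2).

## A Theoretical details of main results

### A.1 A least favourable time series

Fix a finite set $F\subset\{2,3,\ldots\}$, an integer $L\ge1$, a number $b\ge0$, and a sequence $u$ with $u_1=0$ and $\sum_ju_j^2\le1$. The unknown parameter is $\psi\in\mathbb R^F$. We assume that

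$$\sum_{j\in F}|\psi_j|\le A\qquad\text{and}\qquad\sum_{j\in F}j^{-2a}\le A^2\qquad\text{for some }A\le1 .$$

The innovation $\xi_i$ has the following independent components:

- symmetric signs $s_i$, $s_i'$ and $s_{ij}$ for $j\ge1$;
- a variable $U_i$ that is uniform on $[0,1]$;
- a vector $\zeta_i\in\{-1,1\}^F$ with probability mass function $q_\psi(z)=2^{-|F|}(1+\psi^\top z)$.

Let $\pi(i)$ be the index of the largest of $U_{i-L+1},\ldots,U_i$. This sliding-window rule is borrowed from Schleimer et al. (2003). Put $Z_{ij}=s_i\zeta_{\pi(i),j}$ for $j\in F$ and $Z_{ij}=s_{ij}$ for $j\notin F$, and define

$$X_i=\sum_{j\ge1}j^{-a}(Z_{ij}-u_jZ_{i1})\,e_j,\qquad Y_i=bZ_{i1}+s_i+s_i' .$$

Let $P_\psi$ be the law of the sample $\{(X_i,Y_i)\}_{i=1}^n$.

**Lemma A.1.** *(i) Model (1.1) holds with $\mathrm E(\varepsilon_i\mid X_i)=0$ and slope*

$$\beta_\psi=\Big(b+\sum_{j\in F}u_j\psi_j\Big)e_1+\sum_{j\in F}j^a\psi_je_j .$$

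*The left side of (2.2) is at most $4A$ for $\ell<L$ and vanishes for $\ell\ge L$. If $\|\beta_\psi\|_m\le R$ and $L=\lceil A^{-\theta}\rceil$, then the model belongs to $\mathcal P$ and satisfies Assumption 3.*

*(ii) The Kullback–Leibler divergence satisfies $\mathrm{KL}(P_\psi,P_0)\le(1+2n/L)\sum_j\psi_j^2$.*

*(iii) If $\bar P$ is the average of $P_\psi$ over $\psi\in\{-h,h\}^F$, then the total variation distance satisfies $\mathrm{TV}(\bar P,P_0)\le(1+2n/L)\,h^2|F|^{1/2}$.*

*Proof.* (i) Write $Z_{iF}=(Z_{ij})_{j\in F}$. For fixed $i$,

$$\mathrm P(s_i=s,\ Z_{iF}=z)=2^{-|F|-1}(1+s\,\psi^\top z).$$

Hence the $Z_{ij}$, $j\ge1$, are independent symmetric signs, and given these the mean of $s_i$ is $\psi^\top Z_{iF}$. We have $Z_{i1}=\langle X_i,e_1\rangle$ and $Z_{ij}=j^a\langle X_i,e_j\rangle+u_jZ_{i1}$. It follows that $\mathrm E(Y_i\mid X_i)=\langle X_i,\beta_\psi\rangle$ and

$$\varepsilon_i=s_i(1-\psi^\top\zeta_{\pi(i)})+s_i',\qquad|\varepsilon_i|\le3 .$$

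Next, $\langle X_i,f\rangle=\sum_jx_jZ_{ij}-(\sum_ju_jx_j)Z_{i1}$ with $x_j=j^{-a}f_j$. The map from $x$ to the coefficients of this sum has norm at most $2$ on $\ell^2$, and so has its inverse. Khintchine's inequality, with constant $\sqrt p$, now gives (2.1). The covariance operator depends only on $u$.

The replacement in Assumption 2 changes only $\zeta_{\pi(i)}$, and changes nothing if $\ell\ge L$. It moves each of $X_i$ and $\varepsilon_i$ by at most $2A$. If $\theta=1/\gamma$, then $\ell<L$ implies $A\le\ell^{-\gamma}$, which gives (2.2). If $\theta=0$, then $L=1$ and the data are independent.

Finally, $s_i'\langle X_i,f\rangle$ is a white noise that is uncorrelated at all lags with $(\varepsilon_i-s_i')\langle X_i,f\rangle$. Hence $\sigma^2(f)\ge V(f,f)$, and Assumption 3 follows.

(ii) We have $\pi(i)\ne\pi(i-1)$ exactly when the largest of $U_{i-L},\ldots,U_i$ is the first or the last. This event has probability $2/(L+1)$. So the number $\mathcal N$ of distinct values among $\pi(1),\ldots,\pi(n)$ satisfies $\mathrm E\mathcal N\le1+2n/L$.

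Condition on all components of the innovations except the $\zeta_i$. Their law does not depend on $\psi$. The sample is then a function, not depending on $\psi$, of $\mathcal N$ independent draws from $q_\psi$. The claim follows from $\mathrm{KL}(q_\psi,q_0)\le\chi^2(q_\psi,q_0)=\sum_j\psi_j^2$.

(iii) We use the same conditioning and the usual second moment calculation (Ingster and Suslina, 2003). Let $\psi,\psi'$ be independent and uniform on $\{-h,h\}^F$, and let $x=\mathcal Nh^2|F|^{1/2}$. The $\chi^2$-divergence between the mixture of the $q_\psi^{\otimes\mathcal N}$ and $q_0^{\otimes\mathcal N}$ satisfies

$$1+\chi^2=\mathrm E_{\psi,\psi'}(1+\psi^\top\psi')^{\mathcal N}\le\cosh(\mathcal Nh^2)^{|F|}\le e^{x^2/2}.$$

Thus $\chi^2\le x^2$ if $x\le1$, and the conditional total variation distance is at most $x$ in all cases. Now take expectations. ∎

### A.2 Proof of Theorem 2.1

*Upper bound.* Here $K^{2D+1+\kappa}=n$. Since $\bar\kappa<2a-1$, Lemma B.2 gives $\|\Gamma\|_{\rm HS}=o_p(1)$ for the operator $\Gamma$ in (B.2), and $|\Xi_\lambda|_\lambda^2=O_p(\lambda)$. By (B.1) and (B.2), $|\hat\beta_\lambda-\beta_0|_\lambda^2=O_p(\lambda)$. Both upper bounds follow, because $V(f,f)\le|f|_\lambda^2$ and $\|f\|^2\lesssim K^{2a}|f|_\lambda^2$.

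*Lower bound.* For a small $\delta\in(0,1)$, apply Lemma A.1 with

$$u=0,\quad F=\{k+1,\ldots,2k\},\quad\psi\in\{-h,h\}^F,\quad h=\delta k^{-D-1/2},\quad A=k^{1/2-a},\quad L=\lceil k^\kappa\rceil. \tag{A.1}$$

Then $\|\beta_\psi\|_m\le b+2^D\delta$. Take $b=0$ and $k=\lceil n^{1/(2D+1+\kappa)}\rceil$. Since $n/L\le k^{2D+1}$, we get $\mathrm{KL}(P_\psi,P_0)\le3\delta^2k$.

By the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9), for $k\ge8$ there are at least $2^{k/8}$ such vectors $\psi$ that differ pairwise in at least $k/8$ coordinates. For any two of them, the difference $f$ of the slopes satisfies

$$V(f,f)\ge\delta^2k^{-2D}/2,\qquad\|f\|^2\ge\delta^2k^{-2m}/2 .$$

By Fano's inequality, any rule for identifying $\psi$ errs with average probability at least

$$1-\frac{3\delta^2k+\log2}{(k/8)\log2}.$$

This exceeds $1/2$ for small $\delta$ and large $k$, which proves both lower bounds. ∎

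*Proof of Remark 2.3.* Let $\delta_\ell>0$ replace the right side of (2.2). In (A.1) we may use any $L$ with $4k^{1/2-a}\le\min_{\ell<L}\delta_\ell$. With $k=\lceil(n/L)^{1/(2D+1)}\rceil$, the argument above gives the lower bounds for $n/L$ independent observations, with constants free of $L$. Every fixed $L$ is admissible for large $n$, which proves the first claim.

For geometric $\delta_\ell$, a small multiple of $\log n$ is admissible. In this case the proof of Lemma B.1 works with $\ell_0\asymp\log(2+B)$. Hence $K^\kappa$ and $K^{\bar\kappa}$ in Lemma B.2(i) and (ii) become $\log(2+K)$, which gives the matching upper bounds. ∎

### A.3 Proof of Theorem 2.2

We first analyse the statistic (2.5). Put

$$t=t_k=k^{-2m},\qquad n_\theta(k)=\max\big\{k^{2D+1/2+(a-1/2)\theta},\ k^{2m(2D+a\theta)/D}\big\}.$$

Then $n_\theta(k)\le n$ if and only if $t_k\ge\rho_n$. In particular $n_0(k)=\max(k^{2D+1/2},k^{4m})$. Define

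$$\mu=\sum_{j\in\mathcal J_k}Q_j(\beta_0-W_{\lambda_j}\beta_0),\qquad G=\sum_{j\in\mathcal J_k}Q_j\Xi^*_{\lambda_j},\qquad T^*(k)=\langle\mu+G,\mu+G'\rangle,$$

where $G$ and $G'$ come from the starred versions of the two blocks. Let $\Sigma$ be the covariance operator of $G$. Then $T^*(k)$ has mean $\|\mu\|^2$ and variance

$$v^2=v_k^2=2\langle\Sigma\mu,\mu\rangle+\|\Sigma\|_{\rm HS}^2 .$$

**Lemma A.2.** *Let $\gamma>1$ and $n_0(k)\lesssim N$, and let the $\lambda_j$ be non-random numbers satisfying (2.4). For large $N$, each $\lambda_j$ lies in the range of Lemma B.3, and the following statements hold.*

*(a) $\big|\|\mu\|^2-d_0\big|\lesssim t$.*

*(b) If $n_\theta(k)\le N$, then $v^2\lesssim t^2\,n_\theta(k)/N$.*

*(c) Suppose that (B.3) holds for both blocks and all $\lambda_j$, and that $\|G\|^2+\|G'\|^2\le N^\eta\operatorname{tr}\Sigma$. Then $|T(k)-T^*(k)|\lesssim N^{-\eta/2}(t+v)$.*

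*(d) If $p>8D/m$ and $N$ is a power of two, then $\big[T^*(k)-\|\mu\|^2\big]_4\lesssim t+v$.*

*Proof.* We use repeatedly that an inequality between two positive multiples of powers of $j$ holds on $[1,k]$ once it holds at both ends. With $K_j=\lambda_j^{-1/(2D)}$, (2.4) and $n_0(k)\lesssim N$ give

$$j^{a-m}K_j^{-D}\asymp t/w_j,\qquad K_j\gtrsim j,\qquad j^{a-m}N^{-1/2}\lesssim t. \tag{A.2}$$

Thus $1\gtrsim\lambda_j\gtrsim1/(Nw_j^2)\gtrsim1/(N\log^4N)$, as required for Lemma B.3. By (B.1), for any $\lambda$,

$$\|Q_jf\|\le(2j)^a\|f\|_{-a}\lesssim j^a|f|_\lambda. \tag{A.3}$$

(a) We have $\|Q_j\beta_0\|\le Rj^{-m}$ and

$$\|Q_jW_{\lambda_j}\beta_0\|\lesssim j^aK_j^{-D}\lesssim tj^m/w_j\le j^{-m}.$$

Therefore $\|Q_j\mu\|\lesssim j^{-m}$ and $\big|\|Q_j\mu\|^2-\|Q_j\beta_0\|^2\big|\lesssim t/w_j$. The sum of the $1/w_j$ is bounded, and the frequencies $l\ge2k$ contribute at most $R^2t$ to $d_0$.

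(b) Let $\Sigma_j$ be the covariance operator of $Q_j\Xi_{\lambda_j}$ on the range of $Q_j$. Denote its eigenvalues by $\varsigma_1\ge\cdots\ge\varsigma_j$ and its orthonormal eigenfunctions by $g_1,\ldots,g_j$. For $d\le j$, let $\Pi$ be the $(\cdot,\cdot)_{\lambda_j}$-orthogonal projection onto the span of $\tau_{\lambda_j}g_1,\ldots,\tau_{\lambda_j}g_d$. Then $\langle g_l,\Xi_{\lambda_j}\rangle=\langle g_l,\Pi\Xi_{\lambda_j}\rangle$ for $l\le d$, so that

$$d\,\varsigma_d\le\sum_{l\le d}\mathrm E\langle g_l,\Xi_{\lambda_j}\rangle^2\le\mathrm E\|Q_j\Pi\Xi_{\lambda_j}\|^2 .$$

By (A.3) and Lemma B.2(iii), $\varsigma_d\lesssim j^{2a}K_j^{a\theta}d^{-\theta/2}/N$. Since $\theta<1$,

$$\|\Sigma_j\|_{\rm op}\lesssim j^{2a}K_j^{a\theta}/N,\qquad\|\Sigma_j\|_{\rm HS}\lesssim j^{2a+(1-\theta)/2}K_j^{a\theta}/N. \tag{A.4}$$

Put $\bar K_j=(k^{2m}j^{a-m})^{1/D}$, so that $K_j^{a\theta}\lesssim w_j\bar K_j^{a\theta}$. Define

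$$x_j=\frac{j^{2a-2m}\bar K_j^{a\theta}}{n_\theta(k)},\qquad y_j=\frac{j^{2a+(1-\theta)/2}\bar K_j^{a\theta}}{n_\theta(k)} .$$

The second term in $n_\theta(k)$ gives $x_1=y_1\le t^2$. The first gives $y_k\le t$ and $x_k\le t^2k^{-(1-\theta)/2}$. Hence

$$x_j\le t^2j^{-(1-\theta)/2},\qquad y_j\le t\,(j/k)^{2m}\qquad\text{for all }j\in\mathcal J_k .$$

Write $\chi=n_\theta(k)/N\le1$. By Minkowski's inequality,

$$\langle\Sigma\mu,\mu\rangle^{1/2}\le\sum_j\|Q_j\mu\|\,\|\Sigma_j\|_{\rm op}^{1/2}\lesssim\chi^{1/2}\sum_j(w_jx_j)^{1/2}\lesssim\chi^{1/2}t,$$

$$\|\Sigma\|_{\rm HS}=[\langle G,G'\rangle]_2\le\sum_j\|\Sigma_j\|_{\rm HS}\lesssim\chi\sum_jw_jy_j\lesssim\chi t .$$

The first line uses $w_j\le(1+\log_2j)^2$, and the second uses $w_j\le\{1+\log_2(k/j)\}^2$.

(c) Write $\sum_jQ_j\hat\beta_{\lambda_j}=\mu+G+r$. By (A.3) and (B.3),

$$\|Q_jr\|\lesssim N^{-\eta}j^a\big(N^{-1/2}+K_j^{-D-1/4}\big).$$

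With (A.2) and $k^{2D+1/2}\lesssim N$, this gives

$$|\langle\mu,r\rangle|\lesssim N^{-\eta}t\log N,\qquad\|r\|\lesssim N^{-\eta}\sum_j\big(j^aN^{-1/2}+tj^{m-1/4}\big)\lesssim N^{-\eta}k^{-1/4}t^{1/2}.$$

The same bounds hold for the remainder $r'$ of the second block. The rank of $\Sigma$ is below $2k$, so $\operatorname{tr}\Sigma\le\sqrt{2k}\,v$ and $\|G\|+\|G'\|\lesssim N^{\eta/2}k^{1/4}v^{1/2}$. The claim follows from

$$T-T^*=\langle\mu,r+r'\rangle+\langle r,G'\rangle+\langle G,r'\rangle+\langle r,r'\rangle .$$

(d) Let $g\in E_k=\operatorname{span}\{e_l:l<2k\}$. Then $\langle G,g\rangle$ has the law of $S_N(f)/N$, where $f=\sum_j\tau_{\lambda_j}Q_jg$. By (B.1),

$$\|f\|\lesssim(N\log^5N)^{a/(2D)}\sum_jj^a\|Q_jg\| .$$

The condition on $p$ means that $a/(2D)+4/p<1/2$. Lemma B.4 therefore yields

$$[\langle G,g\rangle]_4\lesssim\langle\Sigma g,g\rangle^{1/2}+\frac1{\sqrt N\log N}\sum_jj^a\|Q_jg\| .$$

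For $g=\mu$, (A.2) shows that the right side is $\lesssim v+t$. For general $g$ we obtain $[\langle G,g\rangle]_4^2\lesssim\langle\Sigma_+g,g\rangle$, where $\Sigma_+=\Sigma+k^{2a}N^{-1}\mathrm{id}$ on $E_k$. Apply this bound first conditionally on $G'$, and then to the eigenfunctions of $\Sigma_+$. We get

$$[\langle G,G'\rangle]_4^2\lesssim[\langle\Sigma_+G',G'\rangle]_2\lesssim\|\Sigma_+\|_{\rm HS}^2\lesssim v^2+k^{4a+1}/N^2\lesssim v^2+t^2 .$$

Since $T^*-\|\mu\|^2=\langle\mu,G+G'\rangle+\langle G,G'\rangle$, the proof is complete. ∎

*Upper bounds in Theorem 2.2.* For (a), take the full sample and $\lambda=\rho_{1,n}^2$, so that $K^{a\theta}/n=\lambda$. Lemma B.3 and (B.1) give

$$\langle\hat\beta_\lambda-\beta_0,e_1\rangle=\langle\Xi_\lambda,e_1\rangle+O_p(\sqrt\lambda).$$

We have $\langle\Xi_\lambda,e_1\rangle=(\Xi_\lambda,\tau_\lambda e_1)_\lambda$ and $|\tau_\lambda e_1|_\lambda\lesssim1$. By Lemma B.2(iii) with $d=1$, this term has second moment $\lesssim\lambda$.

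For (b), let $N=\lfloor n/2\rfloor$, and let $k$ be the largest power of two with $n_\theta(k)\le N$. Then $t_k\asymp\rho_n$. By Lemma B.3 and Markov's inequality, the conditions of Lemma A.2(c) hold with probability $1-o(1)$. Parts (a)–(c) of that lemma give $T(k)-d_0=O_p(\rho_n)$.

For (c), compare $T(k)$ with $\Delta\pm C\rho_n/2$.

*Lower bounds in Theorem 2.2.* Let $b$ stay in a compact subset of $(0,R)$, and let $\delta$ be small. We use two configurations of Lemma A.1.

First take

$$F=\{k\},\quad u_j=\mathbf 1\{j=k\},\quad\psi=\delta k^{-D},\quad A=k^{-a},\quad L=\lceil k^{a\theta}\rceil,\quad k=\lceil n^{1/(2D+a\theta)}\rceil. \tag{A.5}$$

Then $\|\beta_\psi\|_m\le b+2\delta\le R$. Since $n/L\le k^{2D}$, we have $\mathrm{KL}(P_\psi,P_0)\le3\delta^2$, and Pinsker's inequality gives $\mathrm{TV}(P_\psi,P_0)\le2\delta$. Passing from $P_0$ to $P_\psi$ raises the first coefficient of the slope by $\delta k^{-D}\asymp\delta\rho_{1,n}$. It raises the squared norm from $b^2$ by at least $2b\delta k^{-D}$.

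Second, take (A.1) with $k=\lceil n^{1/(2D+1/2+\kappa)}\rceil$. Since $n/L\le k^{2D+1/2}$, we have $\mathrm{TV}(\bar P,P_0)\le3\delta^2$. Every component of $\bar P$ has a slope of squared norm at least $b^2+\delta^2k^{-2m}$, and $k^{-2m}\asymp\rho_{2,n}$.

The error probabilities of a test between two laws sum to at least one minus their total variation distance. With $b=R/2$ this gives the lower bounds in (a) and (b). For (c), use the configuration belonging to the larger of $\rho_{1,n}$ and $\rho_{2,n}$, and choose $\delta$ so that the distance is at most $\alpha$. Take $b^2=\Delta$ for the first pair of hypotheses. For the second pair take $b^2=\Delta-c\rho_n$ with $c$ small. ∎

*Proof of Remark 2.4.* If the covariance operator is diagonal, $\tau_{\lambda_j}$ preserves the range of $Q_j$. The projection in the proof of Lemma A.2(b) then satisfies $|\Pi\tau_{\lambda_j}z|_{\lambda_j}\lesssim j^a\|z\|$. By the proof of Lemma B.2(iii), $K_j$ may be replaced by $j$ in (A.4). The rest of the argument holds with $j$ in place of $\bar K_j$ and with $\max(k^{2D+1/2+\kappa},k^{4m})$ in place of $n_\theta(k)$.

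For the second claim, fix $u_j=1/(2\log_2j)$ for $j=2,4,8,\ldots$, and $u_j=0$ otherwise. Use (A.5) with this $u$, after rounding $k$ up to a power of two. The divergence bound is unchanged, and the two increments are multiplied by $u_k\asymp1/\log n$. ∎

### A.4 Proof of Theorem 3.1

Fix $\nu\in(0,1]$ and let $N=\lfloor n\nu\rfloor$. Since $\lambda=o(1/n)$, Lemma B.3 and (B.1) give

$$\hat\beta_\lambda(\nu)-\beta_0=\Xi_\lambda+r,\qquad|r|_\lambda=o_p(n^{-1/2}).$$

Because $m>a$, we have $|\langle\beta_0,r\rangle|\le R\|r\|_{-a}=o_p(n^{-1/2})$. The condition on $m$ says that $2a+1+\kappa<D$. With Lemma B.2(ii), this gives

$$\|\hat\beta_\lambda(\nu)-\beta_0\|^2=O_p(K^{2a+1+\kappa}/n)=o_p(n^{-1/2}).$$

Putting $f=\tau_\lambda\beta_0$, we obtain

$$\|\hat\beta_\lambda(\nu)\|^2-d_0=2S_N(f)/N+o_p(n^{-1/2}). \tag{A.6}$$

By (B.1), $|f|_\lambda\lesssim1$ and $\|f\|\lesssim K^a$. Furthermore,

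$$d_0=(f,\beta_0)_\lambda=V(f,\beta_0)+(f,W_\lambda\beta_0)_\lambda\lesssim\|f\|_{-a}+\sqrt\lambda .$$

By Assumption 3, $\sigma_n=\sigma(f)$ is therefore bounded away from zero. It may be unbounded.

Cut the sample into blocks whose length $l$ is a power of two of order $n/\log n$. The condition on $p$ gives $l^{4/p}\|f\|=o(\sqrt l)$. By Lemma B.4,

$$[S_l(f)]_2=\sigma_n\sqrt l\,\{1+o(1)\},\qquad[S_l(f)]_4\lesssim\sigma_n\sqrt l .$$

In $S_N(f)$, replace the complete blocks by their starred versions and drop the incomplete block. By (B.4) and Lemma B.4, the root mean square of the change is

$$O\big(\|f\|\log n+\sigma_n\sqrt l\big)=o(\sigma_n\sqrt n).$$

The starred block sums are i.i.d. Lyapunov's theorem now shows that $S_{\lfloor n\nu\rfloor}(f)/(\sigma_n\sqrt n)$ converges to $\mathbb B(\nu)$ in finite-dimensional distributions. By (A.6),

$$\frac{\sqrt n}{2\sigma_n}\,\nu^2\big\{\|\hat\beta_\lambda(\nu)\|^2-d_0\big\}\ \overset d\longrightarrow\ \nu\,\mathbb B(\nu),$$

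jointly for $\nu=1$ and for $\nu$ in the support of $\omega$. The denominator of $\mathbb W$ is almost surely positive, so the continuous mapping theorem completes the proof. ∎

### A.5 Proof of Theorem 3.2

**Step 1: the first block.** Apply Lemma B.1 to the centred variables $j^{2a}\langle X_i,e_j\rangle^2$, with $A\asymp1$ and $B\asymp j^a$. For $j\le N^{1/(2a+1)}$, their average has variance $\lesssim j^a/N\le N^{-1/2}$. Hence there is an event $\mathcal E$ of probability $1-o(1)$, determined by block $0$, on which $\hat c_j\asymp j^{-2a}$ for all powers of two in this range.

On $\mathcal E$ and for large $N$, the largest such $j$ violates $j^{2m+1/2}\le N\hat c_j$. So every $k\in\mathcal K$ lies in this range, satisfies $n_0(k)\lesssim N$, and has parameters satisfying (2.4). Conversely, for some constant $c_2\ge1$, the set $\mathcal K$ contains every power of two $k$ with $n_0(k)\le N/c_2$.

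**Step 2: coupling.** On $\mathcal E$, each $\hat c_j$ has a bounded number of possible values. All parameters $\lambda_j$ therefore lie in a non-random set of size $O(\log^2n)$. By a union bound, (B.3) holds for all of them and for all blocks with probability $1-o(1)$.

From now on we condition on the innovations up to the end of block $0$, and work on $\mathcal E$. This fixes $\mathcal K$ and the $v_k$, while the later starred blocks remain i.i.d. with unchanged law. Markov's inequality and another union bound give the second condition of Lemma A.2(c). Let $\hat v^*(k)$ be the sample standard deviation of $T_1^*(k),\ldots,T_M^*(k)$. Outside an event of unconditional probability $o(1)$,

$$\max_g|T_g(k)-T_g^*(k)|+|\hat v(k)-\hat v^*(k)|\lesssim N^{-\eta/2}(t_k+v_k)\qquad\text{for all }k\in\mathcal K. \tag{A.7}$$

**Step 3: coverage.** Let $k^\circ$ be the smallest $k\in\mathcal K$ with $v_k>3t_k$, if there is one. Lemma A.2(b) shows that $k^\circ>1$ for large $N$. By Lemma A.2(d), the variance of $\hat v^*(k^\circ)^2$ is $\lesssim v_{k^\circ}^4/M$. Thus $\hat v^*(k^\circ)\ge v_{k^\circ}/2$ except with probability $O(1/M)$. In that case (A.7) gives $\hat v(k^\circ)>t_{k^\circ}$, and hence $\hat k<k^\circ$. We conclude that $v_{\hat k}\le3t_{\hat k}$ except with probability $O(1/M)+o(1)$.

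The last two starred blocks are independent of $\hat k$. Lemma A.2(a) and Chebyshev's inequality give

$$\mathrm P\big\{|T^*_{M+1}(\hat k)-d_0|>\tfrac12\sqrt M\,t_{\hat k},\ \ v_{\hat k}\le3t_{\hat k}\big\}\lesssim1/M .$$

Together with (A.7), this proves the first assertion.

**Step 4: length.** Let $k_*$ be the largest power of two with $n_\theta(k_*)\le N/(c_2M)$. By Step 1, $k_*\in\mathcal K$. The numbers $n_\theta(k)$ grow geometrically along powers of two, so Lemma A.2(b) gives

$$\sum_{k\in\mathcal K,\ k\le k_*}\mathrm P\{\hat v^*(k)>t_k/2\}\le\sum_{k\in\mathcal K,\ k\le k_*}\frac{4v_k^2}{t_k^2}\lesssim\frac{n_\theta(k_*)}N\le\frac1M .$$

By (A.7), $\hat k\ge k_*$ except with probability $O(1/M)+o(1)$. Finally, $\rho_n=n^{-x}$ for some $x\le1/2$, and $N/M\asymp n/M^2$. Hence $t_{k_*}\lesssim(n/M^2)^{-x}\le M\rho_n$, which proves the second assertion. ∎

## B Auxiliary lemmas

Put $h_l=l^{-2a}+\lambda l^{2m}$, so that $h_l\ge\max(l^{-2a},K^{-2a})$. By (2.1), $|f|_\lambda^2\asymp\sum_lh_lf_l^2$, and by duality $|\tau_\lambda z|_\lambda^2\asymp\sum_lz_l^2/h_l$. Hence

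$$\|f\|_{-a}\lesssim|f|_\lambda,\qquad\|f\|\lesssim K^a|f|_\lambda,\qquad|\tau_\lambda z|_\lambda\lesssim\min\{\|z\|_a,\,K^a\|z\|\},\qquad|W_\lambda\beta_0|_\lambda\le RK^{-D}. \tag{B.1}$$

The last bound is the Cauchy–Schwarz inequality for $J$. Since $\sum_ll^{-2a}/h_l\lesssim K$, Minkowski's inequality and (2.1) also give $\big[|\tau_\lambda X_0|_\lambda\big]_4\lesssim\sqrt K$.

Let $\Gamma$ be the block average of the centred operators $\tau_\lambda X_i\otimes\tau_\lambda X_i$ on $(\mathcal H,|\cdot|_\lambda)$. We have $\mathrm E(\tau_\lambda X_0\otimes\tau_\lambda X_0)+W_\lambda=\mathrm{id}$. The normal equation for $\hat\beta_\lambda$ therefore reads

$$(\mathrm{id}+\Gamma)(\hat\beta_\lambda-\beta_0)=\Xi_\lambda-W_\lambda\beta_0. \tag{B.2}$$

**Lemma B.1.** *Let $H_i=H(\xi_i,\xi_{i-1},\ldots)$ be centred, with values in a separable Hilbert space with norm $|\cdot|$. Define $H_{i,\ell}$ as in Assumption 2. Suppose that $[|H_0|]_2\le A$ and $[|H_0-H_{0,\ell}|]_2\le AB\ell^{-\gamma}$ for all $\ell$, where $\gamma>1/2$. Then*

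$$\mathrm E\Big|\sum_{i=1}^NH_i\Big|^2\lesssim NA^2(1+B)^{1/\gamma}.$$

*Proof.* Let $H_i^{(\ell)}=\mathrm E(H_i\mid\xi_i,\ldots,\xi_{i-\ell+1})$. By Jensen's inequality, $[|H_0^{(2\ell)}-H_0^{(\ell)}|]_2\le AB\ell^{-\gamma}$. The differences $H_i^{(2\ell)}-H_i^{(\ell)}$ are centred, and independent at lags of at least $2\ell$. Their sum over $i\le N$ thus has root mean square at most $2\sqrt{N\ell}\,AB\ell^{-\gamma}$.

Put $\ell_r=2^r\lceil(1+B)^{1/\gamma}\rceil$, and expand $H_i=H_i^{(\ell_0)}+\sum_{r\ge0}(H_i^{(\ell_{r+1})}-H_i^{(\ell_r)})$. This gives

$$\Big[\Big|\sum_{i=1}^NH_i\Big|\Big]_2\le2A\sqrt N\Big(\sqrt{\ell_0}+B\sum_{r\ge0}\ell_r^{1/2-\gamma}\Big)\lesssim A\sqrt{N\ell_0}.\qquad∎$$

**Lemma B.2.** *Let $\Pi$ be an orthogonal projection in $(\mathcal H,|\cdot|_\lambda)$ of rank $d$, where $1\le d\lesssim K$. Uniformly over $\mathcal P$,*

$$\text{(i) }\ \mathrm E\|\Gamma\|_{\rm HS}^2\lesssim\frac{K^{2+\bar\kappa}}N,\qquad\text{(ii) }\ \mathrm E|\Xi_\lambda|_\lambda^2\lesssim\frac{K^{1+\kappa}}N,\qquad\text{(iii) }\ \mathrm E|\Pi\Xi_\lambda|_\lambda^2\lesssim\frac dN\Big(\frac{K^a}{\sqrt d}\Big)^\theta .$$

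*Proof.* By (B.1) and (2.2), $\big[|\tau_\lambda(X_0-X_{0,\ell})|_\lambda\big]_4\lesssim K^a\ell^{-\gamma}$. Let $f^{(1)},\ldots,f^{(d)}$ be an orthonormal basis of the range of $\Pi$. Then $|\Pi\tau_\lambda X_0|_\lambda^2=\sum_l\langle X_0,f^{(l)}\rangle^2$, and (2.1) gives $\big[|\Pi\tau_\lambda X_0|_\lambda\big]_4\lesssim\sqrt d$.

By the Cauchy–Schwarz inequality, Lemma B.1 now applies to the summands of $\Gamma$, $\Xi_\lambda$ and $\Pi\Xi_\lambda$. The respective pairs $(A,B)$ are of order

$$(K,\ K^{a-1/2}),\qquad(\sqrt K,\ K^{a-1/2}),\qquad(\sqrt d,\ K^a/\sqrt d).$$

This proves (i), and it proves (ii) and (iii) for $\theta=1/\gamma$. For $\theta=0$, apply (2.3) to the $e_l$ to obtain $\mathrm E|\Xi_\lambda|_\lambda^2\lesssim N^{-1}\sum_ll^{-2a}/h_l\lesssim K/N$. Applying (2.3) to the $f^{(l)}$ gives (iii). ∎

**Lemma B.3 (Bahadur representation).** *Let $\gamma>1$. There is $\eta>0$ such that, whenever $1/(N\log^5N)\le\lambda\lesssim1$, with probability $1-O(N^{-\eta})$*

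$$|\hat\beta_\lambda-\beta_0+W_\lambda\beta_0-\Xi_\lambda|_\lambda+|\Xi_\lambda-\Xi_\lambda^*|_\lambda\le N^{-\eta}\big(N^{-1/2}+K^{-D-1/4}\big). \tag{B.3}$$

*Proof.* Since $\gamma>1$ and $m\ge1$, we have $3/2+\bar\kappa<a+1\le D$. Hence there is $\eta>0$ with

$$K^{3/2+\bar\kappa}+K^a\lesssim N^{1/2-2\eta}.$$

By Lemma B.2(i), $\|\Gamma\|_{\rm HS}\le1/2$ with probability $1-O(N^{-\eta})$. On this event, (B.2) bounds the first term in (B.3) by $2\|\Gamma\|_{\rm HS}(|\Xi_\lambda|_\lambda+RK^{-D})$. By Lemma B.2, the expectation of this bound is at most a multiple of

$$\frac{K^{3/2+\bar\kappa}}N+K^{-D-1/4}\,\frac{K^{5/4+\bar\kappa/2}}{\sqrt N}\lesssim N^{-2\eta}\big(N^{-1/2}+K^{-D-1/4}\big).$$

For the second term, $\mathrm E|\Xi_\lambda-\Xi_\lambda^*|_\lambda\lesssim N^{-1}K^a\sum_\ell\ell^{-\gamma}\lesssim N^{-1/2-2\eta}$. Markov's inequality completes the proof. ∎

The last lemma uses a doubling argument that goes back to Ibragimov (1962). Its leading term contains the actual long-run variance, rather than an upper bound for it.

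**Lemma B.4.** *Let $\gamma>1$, $p>8$ and $f\in L^2([0,1])$. For all $N$,*

$$\big|[S_N(f)]_2-\sigma(f)\sqrt N\big|\lesssim\|f\| .$$

*If $N$ is a power of two, then also*

$$[S_N(f)]_4\lesssim\sigma(f)\sqrt N+N^{4/p}\|f\| .$$

*Proof.* Put $q=p/2>4$. By Hölder's inequality and (2.2), the sum of $\varepsilon_i\langle X_i,f\rangle$ over any block and its starred version satisfy

$$[S_N(f)-S_N^*(f)]_q\lesssim\|f\|\sum_{\ell\ge1}\ell^{-\gamma}\lesssim\|f\|. \tag{B.4}$$

The same coupling bounds the autocovariance of the summands at lag $\ell$ by a multiple of $\|f\|^2\ell^{-\gamma}$, so $\sigma(f)$ exists. By (B.4), $S_{2N}(f)$ is the sum of two independent copies $S,S'$ of $S_N(f)$ and an error of order $\|f\|$ in $[\cdot]_q$.

Let $x_N=[S_N(f)]_2$. Then $|x_{2N}-\sqrt2\,x_N|\lesssim\|f\|$. Divide by $\sqrt{2N}$ and sum along $N,2N,4N,\ldots$ to obtain the first claim.

Let $y_N=[S_N(f)]_q$. We use the inequality $|s+s'|^q\le|s|^q+|s'|^q+c(|s|^{q-1}|s'|+|s||s'|^{q-1})$. Independence and Young's inequality give

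$$\mathrm E|S+S'|^q\le2y_N^q+2c\,y_N^{q-1}x_N\le4y_N^q+c'x_N^q .$$

Therefore

$$y_{2N}\le4^{1/q}y_N+c''\big\{\sigma(f)\sqrt N+\|f\|\big\}.$$

Since $y_1\lesssim\|f\|$ and $1<4^{1/q}<\sqrt2$, iteration yields $y_N\lesssim\sigma(f)\sqrt N+N^{2/q}\|f\|$. This implies the second claim. ∎
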